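\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bS}{\mathbb{S}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\pt}{\mathsf{t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ptr}{ptr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\err}{err}

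\title{Optimal frame potentials of Hermitian determinantal point processes on high-dimensional spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the expected frame potential over all $n$-point \textit{determinantal point processes} (DPPs) on $\bS^d$ with Hermitian kernel and constant intensity, as $d\to\infty$.
If $n^{1/d}\to\infty$, the least excess over a tight frame is $(2+o(1))n^{1-2/d}$, and jittered sampling for a suitable partition attains it.
If $n$ is the size of the harmonic ensemble of degree $L$, with $1\le L=o(d)$, the largest gain over independent points is $(2+o(1))Ln/d$, and the harmonic ensemble attains it.
We also determine the largest gain when $n$ is superpolynomial and subexponential in $d$, and when $n=d^{\gamma+o(1)}$ with $\gamma>1$ not an integer. In the latter case it is $(2\lfloor\gamma\rfloor+o(1))n/d$.
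\end{abstract}

\section{Introduction}
\label{sect:intro}

Let $\bS^d$ be the unit sphere of $\R^{d+1}$, with inner product $\langle\cdot,\cdot\rangle$ and normalized surface measure $\sigma$.
Benedetto and Fickus~\cite{BF03} attached to points $\x_1,\dots,\x_n\in\bS^d$ the \textit{frame potential}
\[
\FP(\{\x_i\}_{i=1}^n)=\sum_{i=1}^n\sum_{j=1}^n\langle\x_i,\x_j\rangle^2 .
\]
It is at least $n^2/(d+1)$, with equality exactly for the \textit{finite unit norm tight frames} (FUNTFs).
For a random $n$-point configuration $\cX$ we therefore study the excess
\[
\Delta(\cX)=\bE(\FP(\cX))-\frac{n^2}{d+1}.
\]
Independent uniform points have excess $dn/(d+1)$.

Hirao~\cite[Theorem 1.1]{H21} showed that three \textit{determinantal point processes} (DPPs) do better.
The spherical ensemble on $\bS^2$ has excess $4n^2/((n+1)(n+2))$.
The harmonic ensemble of degree $L$ has $n_L=\binom{d+L}{d}+\binom{d+L-1}{d}$ points, and his formula for its excess can be written as
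\begin{equation}
\label{eq:harm}
\frac{d\,n_L}{d+2L}\left(1-\frac{d-1}{(d+2L)^2-1}\right).
\end{equation}
Jittered sampling with cells of diameter at most $cn^{-1/d}<\sqrt2$ has excess at most $n-n(1-\frac12c^2n^{-2/d})^2$.

These three processes belong to the class $\cD(n,d)$ of DPPs on $\bS^d$ with a Hermitian kernel, exactly $n$ points and constant intensity; see Definition~\ref{def:class}.
No symmetry or smoothness of the kernel is required in this class.
Our aim is to find the best value over the whole class,
\[
\Delta(n,d)=\inf\{\Delta(\cX)\mid\cX\in\cD(n,d)\}.
\]

\begin{thm}
\label{thm:main1}
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, for all $d\ge3$ and $n\ge1$,
\[
\max\left\{\frac{d}{d+2},\ 2-\frac Cd-\frac{C}{n^{1/(2d)}}\right\}
\le\frac{\Delta(n,d)}{n^{1-2/d}}\le2+\frac{C\log d}{d}.
\]
The upper bound holds for jittered sampling on a suitable equal-area partition.
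In particular, $\Delta(n,d)=(2+o(1))n^{1-2/d}$ if $d\to\infty$ and $n^{1/d}\to\infty$.
\item[(ii)] Fix an integer $L\ge1$ and $\eta\in(0,1)$. Let $d\to\infty$ with $n\le d^{L+1-\eta}$, and assume that $n=n_L$ or $n/d^L\to\infty$. Then
\[
\Delta(n,d)=\frac{dn}{d+1}-(2L+o(1))\frac nd .
\]
\item[(iii)] Let $d\to\infty$ with $\log n/\log d\to\infty$ and $\log n=o(d)$. Then
\[
\Delta(n,d)=\frac{dn}{d+1}-(2+o(1))\frac{n\log n}{d\log(d/\log n)} .
\]
\end{itemize}
\end{thm}

By (ii), the best gain per point is a step function of the exponent $\log n/\log d$.
Between two consecutive integer powers of $d$, no choice of Hermitian kernel with constant intensity can raise it to leading order.

The result can also be read in terms of the \textit{analysis matrix} $X_n$, whose rows are $\x_1^T,\dots,\x_n^T$.
With $\|\cdot\|_\cF$ the Frobenius norm, put
\[
\err(\cX)=\bE\Big(\Big\|\frac1nX_n^TX_n-\frac1{d+1}I_{d+1}\Big\|_\cF^2\Big),
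\qquad \err_0=\frac{d}{(d+1)n},
\]
so that $\err_0$ is the error of independent uniform points.
Theorem~\ref{thm:main2} shows that harmonic ensembles and jittered sampling are both asymptotically optimal, in opposite regimes.

\begin{thm}
\label{thm:main2}
Let $d\to\infty$ and $n=n_L$, where $L=L(d)\ge1$.
\begin{itemize}
\item[(i)] If $L/d\to0$, then
\[
\sup_{\cX\in\cD(n,d)}(\err_0-\err(\cX))=(2+o(1))\frac{L}{dn},
\]
and the harmonic ensemble attains this asymptotic value.
Jittered sampling on any equal-area partition has $\err_0-\err(\cX)=o(L/(dn))$.
\item[(ii)] If $L/d\to\infty$, then
\[
\inf_{\cX\in\cD(n,d)}\err(\cX)=(2+o(1))\,n^{-1-2/d},
\]
and jittered sampling on a suitable equal-area partition attains this asymptotic value.
The ratio of the error of the harmonic ensemble to the infimum tends to infinity.
\end{itemize}
\end{thm}

\begin{rem}
\label{rem:1}
\begin{enumerate}
\item[(i)]
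The closest optimality results known to us concern rotation-invariant kernels.
Beltr\'an, Marzo and Ortega-Cerd\`a~\cite[Theorem 7]{BMO16} proved that the harmonic ensemble minimizes the expected Riesz $2$-energy among isotropic projection kernels of the same trace, for $d\ge3$. See also M{\o}ller et al.~\cite{MNPR18}.
The weakness of determinantal repulsion in high dimension was studied for stationary processes on $\R^d$ by Baccelli and O'Reilly~\cite{BO18}.

The order $n^{1-2/d}$ is the classical variance rate of stratified sampling (cf.~\cite{BSSW14}), and the bound $d/(d+2)$ is elementary. The new part of Theorem~\ref{thm:main1}~(i) is the constant $2$.
For comparison, the isodiametric inequality forces $c\ge2$ in Hirao's bound, so that bound is at least $(4-o(1))n^{1-2/d}$ when $n^{1/d}\to\infty$.

\item[(ii)]
Our lower bounds use tools from other areas.
Lemma~\ref{lem:entropy} is a Gaussian form of the entropy argument for quantum random access codes of Nayak~\cite{N99}; see~\cite{BRW08} for a related inequality.
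The use of partial transposition in (ii) of Theorem~\ref{thm:main1} is modelled on the Khintchine inequalities of higher degree of Haagerup and Pisier~\cite{HP93}, and Lemma~\ref{lem:shadow} imitates the Kruskal--Katona theorem.
A combinatorial relative of our problem is to count the pairs at distance at most two in a subset of the discrete cube. Rashtchian and Raynaud~\cite{RR19} treated it by compressions, and a quantity of the form $\log n/\log(d/\log n)$ appears in their bound.

\item[(iii)]
Constant intensity cannot be dropped, because jittered sampling in tiny sets near the vectors of a FUNTF has arbitrarily small excess.
We do not treat non-Hermitian kernels.
The leading constant remains open for fixed $d$, and for $\log n$ proportional to $d$; there Theorem~\ref{thm:main1}~(i) gives two-sided bounds.
We also do not describe the transition between two steps of (ii), which takes place at $n=d^{L+o(1)}$.
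\end{enumerate}
\end{rem}

\section{DPPs on the Sphere}
\label{sect:dpp}

From now on $d\ge3$ and $D=d+1$, and $x_1,\dots,x_D$ are the coordinates of $\x$.
We identify a function with the operator of multiplication by it.
The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.
For a Hermitian operator $A$, we write $A_+$ for its positive part and $\1(A>t)$, etc., for its spectral projections.
The letter $C$ denotes a constant that may change from line to line.

A DPP with kernel $\cK$ has correlation functions $\det(\cK(\x_i,\x_j))_{i,j\le k}$ with respect to $\sigma$.
A Hermitian kernel gives exactly $n$ points if and only if it is the kernel of an orthogonal projection of rank $n$; see Hough et al.~\cite[Section 4.5]{HKPV09}.
So our class is the following.

\begin{dfn}
\label{def:class}
The class $\cD(n,d)$ consists of the DPPs with kernel $\cK(\x,\y)=\sum_{a=1}^n\phi_a(\x)\overline{\phi_a(\y)}$, where $\phi_1,\dots,\phi_n$ are orthonormal in $L^2(\sigma)$ and $\cK(\x,\x)=n$ almost everywhere.
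\end{dfn}

We need other projections as well.
Let $P$ be an orthogonal projection of finite rank on $L^2(\sigma)$, with kernel $\cK$.
We call $P$ \textit{$M$-bounded} if $\cK(\x,\x)\le M$ almost everywhere; then $\rank P\le M$.
The \textit{evaluation vector} $\Phi(\x)=\cK(\cdot,\x)\in\Ran P$ satisfies $\|\Phi(\x)\|^2=\cK(\x,\x)$.
For two projections and a bounded function $g$ we have $\int g\,\Phi_2\Phi_1^*\,d\sigma=P_2gP_1$.

The central object is the operator
\[
B=B(P)=\sum_{j=1}^Dx_jPx_j ,
\]
whose kernel is $\langle\x,\y\rangle\cK(\x,\y)$.
Clearly $0\le B\le I$, $\tr B=\rank P$ and $\tr P_2B(P_1)=\tr P_1B(P_2)$.
The kernels of $B$ and $P$ agree on the diagonal. Hence, if $P$ is $M$-bounded and $\lambda>0$, then $\1(B>\lambda)$ is $(M/\lambda)$-bounded.

Let $\cX\in\cD(n,d)$ have projection $P$. Its two-point function is $n^2-|\cK|^2$, and $\iint|\cK|^2=n$. Therefore
\begin{equation}
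\label{eq:basic}
\Delta(\cX)=\iint(1-\langle\x,\y\rangle^2)|\cK(\x,\y)|^2\,d\sigma(\x)d\sigma(\y)=n-\tr B^2=\tr(B-B^2).
\end{equation}

Our first example is the \textit{harmonic ensemble}.
Its kernel $R_L(\langle\x,\y\rangle)$ reproduces the space $\cP_L$ of polynomials of degree at most $L$ on $\bS^d$, which has dimension $n_L$.
For $L\ge1$,
\begin{equation}
\label{eq:nL}
\max\Big\{\Big(\frac dL\Big)^L,\Big(1+\frac Ld\Big)^d\Big\}\le n_L\le2\Big(\frac{e(d+L)}L\Big)^L,
\qquad \frac{n_{L-1}}{n_L}\le\frac L{d+L}.
\end{equation}
By (\ref{eq:harm}) and (\ref{eq:basic}), the harmonic ensemble has
\begin{equation}
\label{eq:harm2}
\tr B^2=(1+o(1))(2L+1)\frac{n_L}{d}\qquad(d\to\infty,\ L=o(d)).
\end{equation}
Other values of $n$ are reached by interlacing several copies.

\begin{lem}
\label{lem:interlace}
Let $d\to\infty$ and $1\le L=o(d)$. If $n=n_L$ or $n/n_L\to\infty$, then
$\Delta(n,d)\le n-(1+o(1))(2L+1)n/d$.
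\end{lem}

\begin{proof}
Write $n=qn_L+r$ with $0\le r<n_L$.
By Lyapunov's convexity theorem for nonatomic vector measures, $\bS^d$ can be partitioned into sets $E_1,\dots,E_q,F_1,\dots,F_r$ with $\sigma(F_i)=1/n$ and
\[
\int_{E_i}p\,d\sigma=\frac{n_L}{n}\int_{\bS^d}p\,d\sigma\qquad(p\in\cP_{2L+2}).
\]
Let $\phi_a$ run over an orthonormal basis of $\cP_L$.
The $n$ functions $\sqrt{n/n_L}\,\1_{E_i}\phi_a$ and $\sqrt n\,\1_{F_i}$ are orthonormal and define a member of $\cD(n,d)$.
The function $\langle\x,\y\rangle^2R_L(\langle\x,\y\rangle)^2$ has degree at most $2L+2$ in each variable.
So each set $E_i\times E_i$ contributes exactly the quantity (\ref{eq:harm2}) to $\tr B^2=\iint\langle\x,\y\rangle^2|\cK|^2$.
Finally, $qn_L=(1+o(1))n$.
\end{proof}

Our second example is \textit{jittered sampling}.
Given a partition of $\bS^d$ into sets $\Omega_1,\dots,\Omega_n$ of measure $1/n$, it picks one uniform point from each set, independently.
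Unlike~\cite{H21}, we impose no condition on the diameters.
The kernel is $n\sum_j\1_{\Omega_j}(\x)\1_{\Omega_j}(\y)$, so (\ref{eq:basic}) becomes
\begin{equation}
\label{eq:jitter}
\Delta(\cX)=\sum_{j=1}^n(1-\|\Sigma_j\|_\cF^2),\qquad\Sigma_j=n\int_{\Omega_j}\x\x^T\,d\sigma(\x).
\end{equation}

\section{Proofs of Theorems~\ref{thm:main1} and \ref{thm:main2}}
\label{sect:proofs}

\subsection{Entropy estimates}

Let $\x$ be uniform on $\bS^d$, let $s$ be a uniform sign, and let $\varrho$ have the chi distribution with $D$ degrees of freedom, all independent.
Then $Z=s\varrho\x$ is a standard Gaussian vector in $\R^D$.
We have $\bE\varrho^2=D$, and the Gaussian Poincar\'e inequality gives $(\bE\varrho)^2\ge d$.

For positive definite matrices put $S(A\|A')=\tr A(\log A-\log A')$.
We use three standard facts~\cite{C10}: $S$ is jointly convex, $S(A\|A')\ge\tr A-\tr A'$ (Klein's inequality), and the logarithm is operator monotone.

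\begin{lem}
\label{lem:entropy}
Let $\psi$ be a random vector in a finite-dimensional Hilbert space, defined on the same probability space as $Z$.
Assume that $\Gamma=\bE\psi\psi^*$ is invertible with trace one, and that $\psi^*\Gamma^{-1}\psi\le M$.
Let $\Gamma_j(z)$, $z\in\R$, be positive definite matrices with $\bE\tr\Gamma_j(Z_j)=1$ and $\log\Gamma_j(Z_j)$ integrable. Then
\[
\sum_{j=1}^D\bE\,\psi^*(\log\Gamma_j(Z_j)-\log\Gamma)\psi\le\log M .
\]
\end{lem}

\begin{proof}
For $0<t<1$ put $\rho=(1-t)\psi\psi^*+t\Gamma$. Since $M\ge1$, we have $t\Gamma\le\rho\le M\Gamma$.
Let $\rho_j=\bE(\rho\mid Z_1,\dots,Z_j)$, $\rho_0=\Gamma$ and $\tau_j=\bE(\rho\mid Z_j)$.
By independence, $\bE(\rho_{j-1}\mid Z_j)=\Gamma$.
Monotonicity of the logarithm, the martingale property and Jensen's inequality give, in this order,
\[
\log M\ge\bE S(\rho_D\|\Gamma)=\sum_j\bE S(\rho_j\|\rho_{j-1})\ge\sum_j\bE S(\tau_j\|\Gamma).
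\]
Now $S(\tau_j\|\Gamma)=S(\tau_j\|\Gamma_j(Z_j))+\tr\tau_j(\log\Gamma_j(Z_j)-\log\Gamma)$.
The first term has nonnegative mean by Klein's inequality. Let $t\to0$.
\end{proof}

\begin{lem}
\label{lem:two}
There is a function $\vartheta(r)\to0$ $(r\to\infty)$ with the following property.
If $P_1,P_2$ are $M$-bounded projections of ranks $1\le r_1\le r_2$, and $r=r_2/r_1$, then
\begin{align}
\tr P_2B(P_1)&\le12\,r_2\,\frac{\log(2M)}d,\label{eq:two-a}\\
\tr P_2B(P_1)&\le(1+\vartheta(r))\,r_2\,\frac{\log(2M)}{d\log r}\qquad(r\ge3).\label{eq:two-b}
\end{align}
\end{lem}

\begin{proof}
Fix $\omega>0$ and $0<\zeta\le1$. On $\Ran P_1$ define
\[
A_j=\bE(Z_j^2\Phi_1\Phi_1^*)=DP_1x_j^2P_1,\qquad
S_j=\bE(sZ_j\Phi_2\Phi_1^*)=(\bE\varrho)P_2x_jP_1 .
\]
Then $A_j$ is invertible and $S_j^*S_j\le A_j$.

Let $a=e^\omega b$ with $ar_1+br_2=1$, and take
\[
\psi=(\psi_1,\psi_2)=(\sqrt a\,\Phi_1(\x),\ s\sqrt b\,\Phi_2(\x))\in\Ran P_1\oplus\Ran P_2 .
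\]
Then $\Gamma=aI\oplus bI$ and $\psi^*\Gamma^{-1}\psi\le2M$.
Put $T_j=\sqrt{b/a}\,S_jA_j^{-1}$.
Let $\Gamma_j(z)$ be equal to $a$ on the graph $\{(u,zT_ju)\mid u\in\Ran P_1\}$ and to $b$ on its orthogonal complement. Its trace is one.
The distance from $\psi$ to this graph is at most $\|\psi_2-zT_j\psi_1\|$. Hence
\[
\bE\,\psi^*(\log\Gamma_j(Z_j)-\log\Gamma)\psi
\ge\omega\,\bE(\|\psi_2\|^2-\|\psi_2-Z_jT_j\psi_1\|^2)=\omega b\tr S_jA_j^{-1}S_j^* .
\]
Since $1/b=r_2+e^\omega r_1$, Lemma~\ref{lem:entropy} yields
\begin{equation}
\label{eq:graph}
\sum_j\tr S_jA_j^{-1}S_j^*\le\frac{r_2+e^\omega r_1}{\omega}\log(2M).
\end{equation}

To remove $A_j^{-1}$, put $F_j=\1(A_j>1+\zeta)$ and $t=\zeta/(1+\zeta)$.
Apply Lemma~\ref{lem:entropy} again, with $\psi=\Phi_1/\sqrt{r_1}$ and
$r_1\Gamma_j(z)=\sqrt{1-t}\,e^{tz^2/2}F_j+I-F_j$. This gives
\[
\sum_j\tr F_j(tA_j+\log(1-t))\le2r_1\log M .
\]
As $-\log(1-t)\le t(1+\zeta)$, it follows that
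\begin{equation}
\label{eq:Aj}
\sum_j\tr(A_j-1-\zeta)_+\le\frac{4r_1}{\zeta}\log M .
\end{equation}
The operator $G_j=A_j^{-1/2}S_j^*S_jA_j^{-1/2}$ lies between $0$ and $I$, so
\[
\tr S_j^*S_j=\tr G_jA_j\le(1+\zeta)\tr S_jA_j^{-1}S_j^*+\tr(A_j-1-\zeta)_+ .
\]
Summing over $j$ and using (\ref{eq:graph}) and (\ref{eq:Aj}), we obtain
\[
d\,\tr P_2B(P_1)\le\sum_j\tr S_j^*S_j\le\Big((1+\zeta)\frac{r_2+e^\omega r_1}{\omega}+\frac{4r_1}{\zeta}\Big)\log(2M).
\]
Take $\omega=\zeta=1$ for (\ref{eq:two-a}). Take $\omega=\log r-\log\log r$ and $\zeta=1/\log r$ for (\ref{eq:two-b}).
\end{proof}

\begin{lem}
\label{lem:tail}
Let $P\ne0$ be $M$-bounded and $B=B(P)$. If $\lambda\in(0,1]$ and $\lambda\ge12\log(2M/\lambda)/d$, then
\[
\tr B\,\1(B>\lambda)\le12\,\frac{\log(2M/\lambda)}{d}\,\rank P .
\]
\end{lem}

\begin{proof}
Let $N$ be the rank of $\1(B>\lambda)$; we may assume $N\ge1$. By (\ref{eq:two-a}),
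\[
\lambda N<\tr B\,\1(B>\lambda)\le12\max\{N,\rank P\}\log(2M/\lambda)/d .
\]
The hypothesis on $\lambda$ forces $N<\rank P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main1}}

\noindent\textbf{Proof of Theorem~\ref{thm:main1}~(i).}
All constants in this proof are absolute. Put $\eps=n^{-2/d}$.

\smallskip
\noindent\textit{The upper bound and the elementary lower bound.}
For $\y\in\bS^d$ let $F(t)$ be the measure of the double cap $\{\x\mid1-\langle\x,\y\rangle^2\le t\}$.
This is the distribution function of the beta law with parameters $d/2$ and $1/2$.
Hence $F(t)/t^{d/2}$ is increasing, and
\begin{equation}
\label{eq:cap}
\frac{t^{d/2}}{b_d}\le F(t)\le t^{d/2}\quad(0\le t\le1),\qquad
b_d=\frac{\sqrt\pi\,\Gamma(\frac d2+1)}{\Gamma(\frac{d+1}2)}\le\sqrt{\frac{\pi D}2}.
\end{equation}
Let $t_j=\min\{1,(b_d/j)^{2/d}\}$, so that $F(t_j)\ge1/j$.
We choose $\Omega_n,\Omega_{n-1},\dots,\Omega_1$ greedily.
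Before $\Omega_j$ is chosen, the uncovered set has measure $j/n$.
By averaging over the centre, some double cap with parameter $t_j$ and centre $\y_j$ meets this set in measure at least $1/n$.
Take $\Omega_j$ of measure $1/n$ in the intersection.
Then $\|\Sigma_j\|_\cF\ge\y_j^T\Sigma_j\y_j\ge1-t_j$, and (\ref{eq:jitter}) gives
\[
\Delta(\cX)\le2\sum_{j=1}^nt_j\le\frac{2d}{d-2}\,b_d^{2/d}\,n^{1-2/d}\le\Big(2+\frac{C\log d}d\Big)n^{1-2/d}.
\]

Now let $\cX\in\cD(n,d)$ be arbitrary, with projection $P$, and write $\Delta=\Delta(\cX)$.
The probability density $|\cK|^2/n$ on $\bS^d\times\bS^d$ is at most $n$. By (\ref{eq:basic}) and (\ref{eq:cap}),
\[
\frac{\Delta}{n}\ge\int_0^\eps(1-nt^{d/2})\,dt=\frac d{d+2}\,\eps .
\]
It remains to prove that $\Delta\ge n\eps(2-C/d-C\delta)$, where $\delta=\eps^{1/4}=n^{-1/(2d)}$.
We may assume that $\delta<1/2$ and $\Delta\le2n\eps$.

\smallskip
\noindent\textit{Step 1: an almost invariant subspace.}
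Let $\lambda_i$ be the eigenvalues of $B$.
By (\ref{eq:basic}), $\sum_i\min\{\lambda_i,1-\lambda_i\}\le2\Delta$.
Since $\sum_i\lambda_i=n$, the rank of $P'=\1(B>1/2)$ differs from $n$ by at most $2\Delta$.
On $L^2(\bS^d\times\{\pm1\})=L^2(\sigma)\oplus sL^2(\sigma)$ consider $\hat P=P\oplus P'$.
Its range $\cH$ has dimension $N\ge2n(1-2\eps)\ge n$, and its evaluation vector satisfies $\|\hat\Phi(\x,s)\|^2\le3n$.

Multiplication by $sx_j$ exchanges the two summands.
So $(I-\hat P)sx_j\hat P$ has the two blocks $(I-P')x_jP$ and $(I-P)x_jP'$.
With $Q=\1(\delta<B<1-\delta)$ we split it as $G_j+H_j$, where
\begin{align*}
G_j&\ \text{has the blocks}\ \ \1(B\le\delta)x_jP\ \ \text{and}\ \ (I-P)x_j\1(B\ge1-\delta),\\
H_j&\ \text{has the blocks}\ \ Q(I-P')x_jP\ \ \text{and}\ \ (I-P)x_jP'Q .
\end{align*}
For a projection $E$ we have $\sum_j\|Ex_jP\|_2^2=\tr EB$ and $\sum_j\|(I-P)x_jE\|_2^2=\tr E(I-B)$.
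Also $\rank H_j\le\rank Q\le2\Delta/\delta$. Therefore
\begin{equation}
\label{eq:GH}
\sum_j\|G_j\|_2^2\le\frac{\Delta}{1-\delta},\qquad
\sum_j\|H_j\|_2^2\le2\Delta,\qquad
\sum_j\|H_j\|_1\le2\Delta\sqrt{D/\delta},
\end{equation}
where the last bound follows from the second by the Cauchy--Schwarz inequality.

\smallskip
\noindent\textit{Step 2: the distribution of the error.}
Let $J=[\sqrt D,\sqrt D+\sqrt\eps]$ and $p=\mathbb P(\varrho\in J)$.
By Stirling's formula the density of $\varrho$ is bounded below on $[\sqrt D,\sqrt D+1]$, uniformly in $D$. So $p\ge\sqrt\eps/C$.
Let $\tilde\bE$ be the expectation given $\varrho\in J$, and let $\cL$ be the corresponding $L^2$ space of functions of $(\x,s,\varrho)$.
Let $U:\cH\to\cL$ be the isometric inclusion, and put $A_j=U^*Z_jU$.
Choose an orthonormal eigenbasis $(u_{ja})_{a\le N}$ of $A_j$, with eigenvalues $\alpha_{ja}$, and put $\xi_{ja}=(Z_j-\alpha_{ja})/\sqrt\eps$.

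Define a compactly supported probability measure $\mu$ on $\R$ and operators $T_j[f]:\cH\to\cL$ by
\[
\int f\,d\mu=\frac1{DN}\sum_{j,a}\tilde\bE\big(f(\xi_{ja})|u_{ja}|^2\big),\qquad
T_j[f]u_{ja}=f(\xi_{ja})u_{ja}.
\]
Then $\sum_j\tr T_j[g]^*T_j[f]=DN\int\bar gf\,d\mu$.
For real $t$, the operator $T_j[e^{it\xi}]=e^{itZ_j/\sqrt\eps}Ue^{-itA_j/\sqrt\eps}$ is an isometry.
With $\bar\varrho=\tilde\bE\varrho\le\sqrt D(1+\sqrt\eps)$,
\[
\sqrt\eps\,T_j[\xi]=Z_jU-UA_j=(\varrho-\bar\varrho)sx_jU+\bar\varrho\,G_j+\bar\varrho\,H_j .
\]
The range of the first term is orthogonal to all functions of $(\x,s)$.
The squared Hilbert--Schmidt norms of the first terms sum to at most $N\eps$.
Hence (\ref{eq:GH}) shows that $\int\xi^2\,d\mu\le C$, and that $T_j[\xi]=G_j'+H_j'$ with
\[
\frac1{DN}\sum_j\|G_j'\|_2^2\le v:=\frac{(1+\sqrt\eps)^2\Delta}{(1-\delta)N\eps}+\frac1D,\qquad
\frac1{DN}\sum_j\|H_j'\|_1\le C\sqrt{\eps/\delta}=C\delta^{3/2}.
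\]
Now take
\[
f(\xi)=\frac{\xi}{1+\delta\xi^2}=\delta^{-1/2}\int_0^\infty e^{-t}\sin(t\sqrt\delta\,\xi)\,dt,\qquad w=\int\xi f(\xi)\,d\mu .
\]
The integral representation gives $\|T_j[f]\|\le\delta^{-1/2}$, and $\int f^2\,d\mu\le w$.
Pairing $T_j[f]$ with $G_j'$ and with $H_j'$, we get $w\le\sqrt{vw}+C\delta$. Thus
\begin{equation}
\label{eq:w-upper}
w\le v+C\delta .
\end{equation}

\smallskip
\noindent\textit{Step 3: the entropy bound.}
Let $q(\xi)=c_\delta^{-1}\exp(-\frac12\xi f(\xi)-\delta\xi^2)$, normalized to be a probability density.
For $\delta\xi^2\le1$ we have $e^{-\xi f/2}\le e^{-\xi^2/2}+\frac12\delta\xi^4e^{-\xi^2/4}$.
The region $\delta\xi^2\ge1$ contributes at most $e^{-1/(4\delta)}\sqrt{\pi/\delta}$ to $c_\delta$.
Hence $c_\delta\le\sqrt{2\pi}(1+C\delta)$.

Apply Lemma~\ref{lem:entropy} with
\[
\psi=\frac{\1_J(\varrho)}{\sqrt{Np}}\,\hat\Phi(\x,s),\qquad
\Gamma_j(z)=\frac{\sqrt{2\pi}\,e^{z^2/2}}{N\sqrt\eps}\,q\Big(\frac{z-A_j}{\sqrt\eps}\Big).
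\]
Here $\Gamma=I/N$, $\bE\tr\Gamma_j(Z_j)=1$ and $\psi^*\Gamma^{-1}\psi\le3n/p\le C\eps^{-D/2}$.
Since $|Z|^2\ge D$ wherever $\psi\ne0$, the lemma gives
\[
\frac D2\log\frac{2\pi}\eps+\frac D2+D\int\log q\,d\mu\le\frac D2\log\frac1\eps+C .
\]
Inserting the definition of $q$, we find $w\ge1-C\delta-C/D$.
By (\ref{eq:w-upper}), $v$ satisfies a bound of the same form.
Together with $N\ge2n(1-2\eps)$, this gives $\Delta\ge n\eps(2-C/d-C\delta)$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main1}~(ii).}
Since $n_L=O(d^L)$, the upper bound is Lemma~\ref{lem:interlace}.
By (\ref{eq:basic}), the lower bound amounts to
\begin{equation}
\label{eq:goal2}
\tr B^2\le(2L+1+o(1))\,n/D,\qquad\text{uniformly on }\cD(n,d).
\end{equation}
We will use induction over projections of decreasing rank.
Below, $P$ is any $D^\beta$-bounded projection of rank at most $R$, where $\beta>0$ is fixed and $R>0$ is real. Constants may depend on $\beta$, and $D$ is large.

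For an operator $A=(A_{ij})_{i,j\le D}$ on $\bC^D\otimes\Ran P$, define the partial transpose and the partial trace by $(A^\pt)_{ij}=A_{ji}$ and $\ptr A=\sum_iA_{ii}$.
The map $A\mapsto A^\pt$ preserves Hermitian operators and the Hilbert--Schmidt inner product. Moreover,
\begin{equation}
\label{eq:pt}
-I\otimes\ptr A\le A^\pt\le I\otimes\ptr A\qquad(A\ge0).
\end{equation}
Indeed, writing $A_{ij}=c_i^*c_j$, we have
$|u^*A^\pt u|=|\sum_{i,j}(c_ju_i)^*(c_iu_j)|\le\sum_{i,j}\|c_ju_i\|^2$.

Let $Y=Y(P)$ have the blocks $Y_{ij}=DPx_ix_jP$. Then $Y^\pt=Y$ and $\ptr Y=DI$.
With $V(u_j)_j=\sqrt D\sum_jx_ju_j$ we have $Y=V^*V$ and $DB=VV^*$.
So $0\le Y\le D$, and $Y$ has the same nonzero eigenvalues as $DB$.
For $t>0$ put $Y_{>t}=Y\1(Y>t)=V^*\1(DB>t)V$. Then
\begin{equation}
\label{eq:ptrY}
\ptr Y_{>t}=DP\,B(P')\,P,\qquad\text{where }P'=\1(DB>t),
\end{equation}
and Lemma~\ref{lem:tail} gives
\begin{equation}
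\label{eq:tailY}
\tr Y_{>t}\le CR\log D\qquad(t\ge\log^2D).
\end{equation}

\begin{lem}
\label{lem:chaos}
If $W$ is Hermitian and $W^\pt=W$, then $|\tr W(Y-I)|\le CR\sqrt{D\log D}\,\|W\|$.
\end{lem}

\begin{proof}
We may assume $P\ne0$, so $R\ge1$. The blocks $W_{ij}=W_{ji}$ are Hermitian.
Put $W(u,u')=\sum_{i,j}u_iu_j'W_{ij}$ for $u,u'\in\R^D$.
Since $Y_{ij}=\bE(Z_iZ_j\Phi\Phi^*)$,
\[
\tr W(Y-I)=\bE\,\Phi^*\Xi\,\Phi,\qquad\Xi=W(Z,Z)-\bE W(Z,Z).
\]
Let $Z'$ be an independent copy of $Z$. Then $W(Z,Z)-W(Z',Z')=W(Z+Z',Z-Z')$ has the same law as $2W(Z,Z')$.
With $p=\log D$, Jensen's inequality gives $\bE\|\Xi\|^p\le2^p\,\bE\|W(Z,Z')\|^p$.

Given $Z'$, we have $W(Z,Z')=\sum_iZ_iK_i$ with $K_i=\sum_jZ_j'W_{ij}$ Hermitian.
As $\sum_i\|K_iu\|^2=\|W(Z'\otimes u)\|^2$, we have $\|\sum_iK_i^2\|\le\|W\|^2|Z'|^2$.
For Hermitian matrices of size $m$, the tail bound for Gaussian series~\cite[Theorem 4.1]{T12} states that
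\[
\mathbb P\Big(\Big\|\sum_iZ_iK_i\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2}{2\|\sum_iK_i^2\|}\Big).
\]
Here $m\le D^\beta$, so $m^{1/p}\le e^\beta$. Also $(\bE|Z'|^p)^{1/p}\le C\sqrt D$.
It follows that $(\bE\|\Xi\|^p)^{1/p}\le C\sqrt{pD}\,\|W\|$.
The $L^{p/(p-1)}$ norm of $\|\Phi\|^2$ is at most $R^{1-1/p}D^{\beta/p}\le e^\beta R$. H\"older's inequality completes the proof.
\end{proof}

\begin{lem}
\label{lem:shadow}
For every integer $k\ge0$ and all $\beta,\eta>0$ there is $\tau>0$ such that the following holds for all large $D$.
If $P$ is $D^\beta$-bounded and $\rank P\le R\le D^{k-\eta}$, then
$\tr(Y(P)-k)_+\le RD^{1-\tau}$.
\end{lem}

\begin{proof}
For $k=0$ we have $R<1$, so $P=0$.
Assume the lemma for $k$, and let $R\le D^{k+1-\eta}$.
Let $\tau_0$ be the exponent for $(k,\beta+1,\eta/2)$, and put
\[
\theta=\tfrac14\min\{\tau_0,\eta,\tfrac12\},\qquad H=Y_{>D^{1-\theta}},\qquad G=Y_{>D^{1/8}} .
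\]
The projection $P'=\1(DB>D^{1-\theta})$ is $D^{\beta+1}$-bounded.
By (\ref{eq:tailY}), its rank is at most $RD^{2\theta-1}\le D^{k-\eta/2}$.
By (\ref{eq:ptrY}), $\ptr H$ is a compression of $DB(P')$. So the induction hypothesis gives
\begin{equation}
\label{eq:ind}
\tr(\ptr H-k)_+\le\tr(Y(P')-k)_+\le RD^{2\theta-\tau_0}\le RD^{-2\theta}.
\end{equation}
From (\ref{eq:tailY}) we also get $\tr G\le CR\log D$ and $\|G-H\|_2^2\le CRD^{1-\theta}\log D$.

We next show that $Y$ is close to $I+G+G^\pt$.
Let $Q_0=\1(\ptr G\le D^{1/8})$ on $\Ran P$. Its corank is at most $CRD^{-1/8}\log D$.
Put $Q=I\otimes Q_0$ and
\[
W=Q(Y-I-G-G^\pt)Q .
\]
Then $W^\pt=W$. By (\ref{eq:pt}) and $0\le Y-G\le D^{1/8}$, we have $\|W\|\le3D^{1/8}$.
Lemma~\ref{lem:chaos} now yields
\[
\|W\|_2^2=\tr W(Y-I)-2\tr WG\le CRD^{5/8}\log D .
\]
Since $\ptr Y=DI$, we also have
\[
\|Y-QYQ\|_1\le2\sqrt{\tr Y\cdot\tr Y(I-Q)}\le CRD^{15/16}\sqrt{\log D}.
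\]

Applying (\ref{eq:pt}) to $H$, we obtain the operator inequality
\[
Y-(k+1)\le(Y-QYQ)+W+Q\big(G+(G-H)^\pt+I\otimes(\ptr H-k)\big)Q .
\]
The functional $A\mapsto\tr A_+$ is monotone and subadditive, and it does not increase under compression.
It satisfies $\tr A_+\le\|A\|_1\le\sqrt{DR}\,\|A\|_2$. Hence
\[
\tr(Y-k-1)_+\le CR\big(D^{15/16}+D^{13/16}+1+D^{1-\theta/2}+D^{1-2\theta}\big)\log D .
\]
As $\theta\le1/8$, the lemma holds for $k+1$ with $\tau=\theta/3$.
\end{proof}

We can now prove (\ref{eq:goal2}).
Apply the above induction step with $k=L$, $R=n$ and $\beta=L+1$, keeping its $\theta$, $\tau$ and $H$.
Split the eigenvalues $y$ of $Y$ into three groups.

For $y\le D^{\tau/2}$ we use $y^2\le(L+1)y+D^{\tau/2}(y-L-1)_+$ and $\tr Y=Dn$.
This group contributes at most $(L+1)Dn+nD^{1-\tau/2}$ to $\tr Y^2$.
By (\ref{eq:tailY}), the group $D^{\tau/2}<y\le D^{1-\theta}$ contributes at most $CnD^{1-\theta}\log D$.
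By (\ref{eq:ind}), the remaining group contributes at most
\[
D\tr H=D\tr(\ptr H)\le Dn(L+D^{-2\theta}).
\]
Thus $D^2\tr B^2=\tr Y^2\le(2L+1+o(1))Dn$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main1}~(iii).}
Put $\alpha=(\log n)/d$ and $\ell=\log(1/\alpha)\to\infty$.
Since $1/d=o(\alpha/\ell)$, we have to show that $n-\Delta(n,d)=(2+o(1))n\alpha/\ell$.

Let $L$ be the largest integer with $n_L\le n$.
By (\ref{eq:nL}) we have $L\to\infty$, $L=o(d)$ and $\log n=(1+o(1))L\log(d/L)$. Hence
\begin{equation}
\label{eq:L}
L/d=(1+o(1))\,\alpha/\ell .
\end{equation}
Also $n/n_{L-1}\to\infty$.
So Lemma~\ref{lem:interlace} with degree $L-1$ gives $n-\Delta(n,d)\ge(2+o(1))n\alpha/\ell$.

For the converse, take any member of $\cD(n,d)$. Put
\[
N(\lambda)=\rank\1(B>\lambda),\qquad m(\lambda)=\tr B\,\1(B>\lambda).
\]
Then $\lambda N(\lambda)\le m(\lambda)\le n$ and $\tr B^2=\int_0^1m(\lambda)\,d\lambda$.
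Fix $\eta\in(0,1)$ and let $\lambda_0=(1+\eta)\alpha/\ell$, which is at least $1/d$.
For $\lambda\ge\lambda_0$, both $P$ and $\1(B>\lambda)$ are $nd$-bounded, and $\log(2nd)/d=(1+o(1))\alpha$.
We divide the integral into four parts. All estimates are uniform in $P$ and $\lambda$.

\begin{enumerate}
\item[(a)] The interval $[0,\lambda_0]$ contributes at most $(1+\eta)n\alpha/\ell$.

\item[(b)] Let $\lambda_0\le\lambda\le13\alpha$. For large $d$ we have $N(\lambda)\le ne^{\ell/(1+\eta/2)}$.
Otherwise (\ref{eq:two-b}) would give $\lambda\le(1+o(1))(1+\eta/2)\alpha/\ell<\lambda_0$.
Now (\ref{eq:two-a}) gives
\[
m(\lambda)\le13\alpha ne^{\ell/(1+\eta/2)}\le13ne^{-\eta\ell/3}.
\]
So this interval contributes $o(n\alpha/\ell)$.

\item[(c)] For all $\lambda\ge13\alpha$, Lemma~\ref{lem:tail} gives $m(\lambda)\le13n\alpha$.
So $[13\alpha,\ell^{-2}]$ contributes $o(n\alpha/\ell)$.

\item[(d)] For $\lambda\ge\ell^{-2}$, the bound in (c) gives $N(\lambda)\le13n\alpha\ell^2$.
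If $N(\lambda)\ne0$, then $\log(n/N(\lambda))\ge(1-o(1))\ell$.
We apply (\ref{eq:two-b}), now with $P$ as the projection of larger rank, and get $m(\lambda)\le(1+o(1))n\alpha/\ell$.
\end{enumerate}
In total, $\tr B^2\le(2+\eta+o(1))n\alpha/\ell$. Since $\eta$ is arbitrary, (\ref{eq:basic}) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main2}}

Expanding the Frobenius norm gives $\err(\cX)=\Delta(\cX)/n^2$, as in~\cite{H21}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main2}~(i).}
By passing to subsequences, we may assume that $L$ is constant or tends to infinity.
In the first case the value of the supremum follows from Theorem~\ref{thm:main1}~(ii).
In the second case, (\ref{eq:nL}) shows that $n=n_L$ satisfies the hypotheses of Theorem~\ref{thm:main1}~(iii), and we use (\ref{eq:L}).
The harmonic ensemble attains this value by (\ref{eq:harm2}).

For jittered sampling, (\ref{eq:jitter}) and $\tr\Sigma_j=1$ give
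\[
n^2(\err_0-\err(\cX))=\sum_j\|\Sigma_j-D^{-1}I\|_\cF^2 .
\]
Let $A$ be a real symmetric matrix with trace zero and $\|A\|_\cF=1$, and let $p=\log n\ge2$.
By Gaussian hypercontractivity, $Z^TAZ=\varrho^2\,\x^TA\x$ has $L^p$ norm at most $\sqrt2\,p$.
The factor $\varrho^2$ is independent of $\x$ and has $L^p$ norm at least $D$.
H\"older's inequality therefore gives $\tr A\Sigma_j\le n^{1/p}\sqrt2\,p/D$.
Taking the supremum over $A$ and using (\ref{eq:nL}), we obtain
\[
\|\Sigma_j-D^{-1}I\|_\cF^2\le C\,\frac{\log^2n}{d^2}\le C\,\frac{L^2}{d^2}\log^2\frac dL=o\Big(\frac Ld\Big).
\]
This proves the claim. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main2}~(ii).}
By (\ref{eq:nL}), $n^{1/d}\ge1+L/d\to\infty$. So Theorem~\ref{thm:main1}~(i) gives the infimum and a partition that attains it asymptotically.
By (\ref{eq:harm}), the harmonic ensemble has excess at least $dn/(2(d+2L))$, whereas $n^{1-2/d}\le n(d/(d+L))^2$.
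The ratio of these two bounds tends to infinity. \qed

\end{document}
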